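\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,stmaryrd,bm,booktabs,enumerate}
\newcommand\B{\mathbb{B}}
\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\T{\mathrm{T}}
\newcommand\net{\mathcal{N}}
\newcommand\tv[1]{\llbracket #1\rrbracket}
\newcommand\Wb{W_{\mathrm{bin}}}
\newcommand\Wr{W_{\mathrm{real}}}
\DeclareMathOperator\dist{dist}

\begin{document}

\title{The Minimum Width for Synthesizing Binarized Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The synthesis of a binarized neural network (BNN) should fix the shape of the network before any training and guarantee that the specification is met. Existing synthesis treats blocks as arbitrary Boolean functions, so it cannot tell how wide a network of actual neurons must be. We study this question for specifications that label $N$ inputs of $n$ bits, where $n^3\le N\le 2^n$, and show that the answer is governed by
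\[
\Phi=\sqrt{n\,\log N\,\log(2n/\log N)}.
\]
If a small, even vanishing, fraction of the labels may be missed, the minimum width is $\Theta(\Phi)$. If none may be missed, it is larger by at most a factor $O((\log\log N)^{3/2})$. The upper bounds use only the weights $\pm1$ and the optimal number of blocks, up to a constant factor. The lower bound holds for real weights and any depth. We also show that a fully connected BNN of width $O(n\log^{3/2}n)$ and depth $O(\log n)$ can reproduce its input. Hence BNNs are universal at nearly linear width, and every consistent combination of examples, local robustness and individual fairness can be synthesized at that width without training.
\end{abstract}

\section{Introduction}

Binarized neural networks (BNNs) restrict weights and activations to $\pm1$~\cite{hubara}. This makes them cheap to run, and it turns their properties into finite logical statements. Tao et al.~\cite{tao} took advantage of the second fact and proposed to \emph{synthesize} BNNs from specifications, written in a temporal logic called BLTL. One of their aims is to obtain the hyper-parameters of a network from its specification.

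Their procedure regards each block as an unknown Boolean function. A solver produces input-output pairs for the blocks, and training is then asked to realize those pairs. Nothing ensures that neurons of the chosen number can do so, and the authors note that alternating synthesis, training and verification need not converge. Indeed, an arbitrary Boolean block with a single output bit can fit any two-class specification, so the abstraction does not see the real cost of width. This leaves a basic question: \emph{how wide must a BNN be to meet every specification of a given size?}

The difficulty lies in the first block. Two inputs that receive the same output there cannot be told apart later. Moreover, a BNN has no zero weights. Each neuron reads all $n$ input bits with equal strength, and a change of one bit affects it on only an $O(1/\sqrt n)$ fraction of the inputs. Even passing the input on to the next block is therefore a problem.

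We solve it with groups of parallel neurons, which we call \emph{rulers}. Close inputs are distinguished by a few long and finely marked rulers, and distant inputs by many short and coarse ones. A ruler may be too short for some inputs, but no input is out of range on many rulers at once. This gives a polynomial saving over independent random neurons, and an entropy argument shows that the result is essentially optimal.

Let $\Phi=\sqrt{n\log N\log(2n/\log N)}$, where $n^3\le N\le2^n$. Our contributions are the following.
\begin{itemize}
\item The minimum width for fitting $N$ labelled inputs is $\Theta(\Phi)$ for every error rate between $N^{-1/(\log\log N)^3}$ and $1/4$. For exact fitting we determine it up to a factor $O((\log\log N)^{3/2})$, and up to a constant when $N$ is polynomial in $n$. The same bounds hold for binary, multi-bit and real weights (Theorem~\ref{thm:main}).
\item A BNN of width $O(n\log^{3/2}n)$ with $O(\log n)$ blocks computes the identity on all $2^n$ inputs (Theorem~\ref{thm:id}). Thus this width suffices for every Boolean function, whereas even $\bm x\mapsto x_1$ needs width $n-1$.
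\item A randomized polynomial-time procedure turns any consistent specification of examples, local robustness and individual fairness into a BNN of width $O(n\log^{3/2}n)$ that satisfies it exactly (Corollary~\ref{cor:synth}).
\end{itemize}

\noindent{\bf Related Work.}
Yayla et al.~\cite{yayla} prove that fully connected BNNs are universal on binary inputs, using a hidden layer of $2^n$ neurons. Minimum widths for approximation and memorization have been studied for continuous activations~\cite{park1,park2}. Those constructions pass real numbers between layers and do not apply to BNNs.

Memorization by threshold networks with real weights goes back to Baum~\cite{baum}; see also~\cite{vershynin,dirksen}. The closest work is that of Rajput et al.~\cite{rajput}. They separate $N$ points of the unit ball at mutual distance at least $\delta$ by $O(\delta^{-1}\log N)$ Gaussian neurons, which is $O(\sqrt n\log N)$ on the Boolean cube. They also prove a lower bound $\widetilde\Omega(\delta^{-1/2})$ for clustered points on a sphere. We borrow from them the use of clusters, and the use of random parities after the first block. On the cube, counting gives the lower bound $\Omega(\log N)$, and O'Neil's estimate of the number of edges cut by a hyperplane~\cite{oneil} leads to $\Omega(\sqrt n)$. Stronger bounds are known when all edges of the cube must be cut; see~\cite{abco,sx}. Our entropy lemma strengthens Peres's bound on the noise sensitivity of a neuron~\cite{peres}, up to the constant.

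Our identity network unrolls a form of iterative hard thresholding~\cite{iht,biht}. Its analysis uses the tolerance of random measurements to saturation~\cite{laska}. Baraniuk et al.~\cite{baraniuk} halve a reconstruction error repeatedly with one-bit measurements, but they choose the thresholds adaptively. In a BNN all thresholds that see the input are fixed in advance.

\smallskip
\noindent{\bf Outline.}
Section~\ref{sec:pre} fixes notation, and Section~\ref{sec:width} states the main theorem. Sections~\ref{sec:upper} and~\ref{sec:lower} prove its upper and lower bounds. Section~\ref{sec:synth} constructs the identity network and applies it to synthesis. Section~\ref{sec:con} concludes. Two supporting proofs are in the appendix.

\section{Preliminaries}
\label{sec:pre}

Let $\B=\{-1,+1\}$. For a statement $P$, let $\tv P$ be $+1$ if $P$ holds and $-1$ otherwise. We write $\dist$ for Hamming distance and $\|\cdot\|$ for the Euclidean norm. Logarithms and entropies are in base $2$, and $h$ is the binary entropy function. Constants hidden in asymptotic notation are absolute unless stated otherwise.

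A \emph{neuron} is a function $\bm x\mapsto\tv{\bm w\cdot\bm x\ge b}$ on $\B^n$, with weights $\bm w\in\R^n$ and threshold $b\in\R$. A \emph{block} $f:\B^n\to\B^m$ is a tuple of $m$ neurons. A \emph{network} is a composition $\net=f_{D-1}\circ\cdots\circ f_0$ of blocks. Its \emph{length} (or depth) is $D$, and its \emph{width} is the largest number of neurons in a block. A block or network is \emph{ternary} if its weights lie in $\{-1,0,1\}$, and \emph{binarized} if they lie in $\B$. A BNN is a binarized network.

Binarized blocks are exactly the internal blocks of~\cite{tao}, since batch normalization can be absorbed into the thresholds and the signs of the weights. The output block of~\cite{tao} compares class scores. This makes no difference to the width: a last neuron can be written as a comparison of the scores $\pm(\bm w\cdot\bm x-b)$, and our lower bounds on the first internal block allow any computation after it.

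Zero weights can be emulated everywhere except in the first block.

\begin{lemma}
\label{lem:double}
If $f_0$ is binarized and $f_1,\dots,f_{D-1}$ are ternary, then $f_{D-1}\circ\cdots\circ f_0$ is computed by a BNN of the same length and at most twice the width.
\end{lemma}
\begin{proof}
Make two copies of each neuron outside the last block. Write each ternary weight as $(a+a')/2$ with $a,a'\in\B$, and put the weights $a$ and $a'$ on the two copies. Double the thresholds in $f_1,\dots,f_{D-1}$.\qed
\end{proof}

A ternary neuron can copy a bit, or compute a conjunction, disjunction or majority of literals. We say that a value is \emph{carried} when it is copied from block to block.

We use the following standard facts. Here $\bm a$ is uniform in $\B^n$, $A$ is uniform in $\B^{r\times n}$, $\bm v\in\R^n$ is nonzero, and $I$ is an interval of length $|I|$.
\begin{enumerate}[(F1)]
\item If $\|\bm v\|^2\le s$, then $\Pr(\|A\bm v\|^2\ge4st)\le2^{r/2}e^{-t}$ for all $t>0$. This is Markov's inequality with the subgaussian bound $\E\exp((\bm a\cdot\bm v)^2/(4s))\le\sqrt2$.
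\item $\Pr(|\bm a\cdot\bm v|\ge\|\bm v\|/\sqrt2)\ge1/12$. This is the Paley--Zygmund inequality with $\E(\bm a\cdot\bm v)^4\le3\|\bm v\|^4$.
\item $\Pr\big(\big|\|A\bm v\|^2-r\|\bm v\|^2\big|>r\|\bm v\|^2/16\big)\le2e^{-c_0r}$ for an absolute $c_0>0$~\cite{achlioptas}.
\item $\Pr(\bm a\cdot\bm v\in I)\le|I|/\|\bm v\|+O(\|\bm v\|_\infty/\|\bm v\|)$, by the Berry--Esseen theorem.
\item If $|v_i|\ge t>0$ for all $i$, then $\Pr(\bm a\cdot\bm v\in I)\le(|I|/t+1)/\sqrt n$~\cite{erdos}.
\item For $n\ge2$, neurons define at most $2^{n^2}$ functions on $\B^n$~\cite{muroga}.
\end{enumerate}

\section{The Width of a Specification}
\label{sec:width}

\subsection{Tables and Minimum Width}

A \emph{table} is a nonempty set $X\subseteq\B^n$ with a labelling $\ell:X\to\B$. It stands for the specification $\bigwedge_{\bm x\in X}\net(\bm x)=\ell(\bm x)$. Data sets have this form, and so does each output bit of the partial mappings produced by the solver in~\cite{tao}. A network \emph{meets the table with error $\varepsilon$} if it disagrees with $\ell$ on at most $\varepsilon|X|$ points.

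Let $\Wb(n,N,\varepsilon)$ be the least $\omega$ such that every table with $|X|\le N$ is met with error $\varepsilon$ by some BNN of width at most $\omega$ and arbitrary length. Define $\Wr(n,N,\varepsilon)$ in the same way for real weights. The corresponding quantity for any set of weights containing $\pm1$ lies between these two.

In Sections~\ref{sec:width}--\ref{sec:lower}, $n$ exceeds an absolute constant and $n^3\le N\le2^n$. Put
\[
\lambda=\log N,\qquad L=\log\frac{2n}{\lambda},\qquad \Delta=\frac\lambda L,\qquad \Phi=\sqrt{n\lambda L}.
\]
Roughly, $\Delta$ is the radius of a Hamming ball that contains $N$ points. Since $1\le L\le\log n$, we have
\begin{equation}
\label{eq:par}
3\le\Delta\le\lambda\le n,\qquad \Phi=\lambda\sqrt{n/\Delta}=L\sqrt{n\Delta},\qquad \log\frac{2n}\Delta=L+\log L\le2L.
\end{equation}

\begin{theorem}
\label{thm:main}
There are absolute constants $c,C>0$ such that the following hold.
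\begin{enumerate}[(1)]
\item If $N^{-1/\log^3\Delta}\le\varepsilon\le1/4$, then
\[
c\,\Phi\le\Wr(n,N,\varepsilon)\le\Wb(n,N,\varepsilon)\le C\,\Phi.
\]
\item Without errors,
\[
c\,\Phi\le\Wr(n,N,0)\le\Wb(n,N,0)\le C\,\Phi\log^{3/2}\Delta.
\]
\item In either case, let $\omega$ lie between the stated upper bound and $\sqrt N/\log N$. Every table with at most $N$ points is met, with the stated error, by a BNN of width at most $\omega$ and length $O(N/\omega^2)$. This BNN can be found in expected time polynomial in $N$. For some tables, BNNs of width at most $\omega$ need length $\Omega(N/\omega^2)$.
\end{enumerate}
\end{theorem}

\subsection{Illustrating the Bounds}

Table~\ref{tab} lists three regimes. For real weights, the earlier bounds on the first block are $\Omega(\max\{\sqrt n,\log N\})$ and $O(\min\{n,\sqrt n\log N\})$. At $\log N=\sqrt n$ they leave the whole range from $n^{1/2}$ to $n$ open. Theorem~\ref{thm:main} shows that the exponent is $3/4$ and that the weights $\pm1$ attain it. The networks in part~(3) have $O(N)$ weights, that is, a constant number of bits per entry of a full table.

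\begin{table}[ht]
\centering
\caption{Minimum width of BNNs. Here $k\ge3$, $0<\alpha<1$ and $0<\varepsilon\le1/4$ are fixed, and constants may depend on $k$ and $\alpha$.}
\label{tab}
\setlength{\tabcolsep}{4mm}
\begin{tabular}{lll}
\toprule
$N$ & Error $\varepsilon$ & No error\\
\midrule
$n^k$ & $\Theta(\sqrt n\log n)$ & $\Theta(\sqrt n\log n)$\\
$2^{n^\alpha}$ & $\Theta(n^{(1+\alpha)/2}\sqrt{\log n})$ & $O(n^{(1+\alpha)/2}\log^2n)$\\
$2^n$ & $\Theta(n)$ & $O(n\log^{3/2}n)$\\
\bottomrule
\end{tabular}
\end{table}

\section{From Tables to BNNs}
\label{sec:upper}

We first build a binarized block that keeps the points of the table apart. The remaining blocks then look up the labels.

\subsection{Rulers and Scales}

Let $0<T\le R$. The \emph{marks} for step $T$ and range $R$ are the multiples of $T$ in $[-R-T,R+T]$. The \emph{ruler} with direction $\bm a\in\B^n$ consists of the neurons $\tv{\bm a\cdot\bm x\ge b}$, one for each mark $b$. It has at most $5R/T$ neurons. Its output determines $G(\bm a\cdot\bm x)$, where
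\[
G(t)=T\cdot\#\{\text{marks } b: b\le t\}.
\]

\begin{lemma}
\label{lem:ruler}
Let $t,t'\in\R$ and $q=G(t)-G(t')$.
\begin{enumerate}[(a)]
\item If $|t|\le R$ and $|t-t'|\ge T$, then $q\ne0$.
\item If $|t|,|t'|\le R$, then $|q-(t-t')|\le T$. In all cases, $|q-(t-t')|\le T+|t-t'|$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), each of $(t-T,t]$ and $(t,t+T]$ contains a mark. For (b), assume $t'\le t$. The number of multiples of $T$ in $(t',t]$ differs from $(t-t')/T$ by at most $1$. All of them are marks if $|t|,|t'|\le R$. In all cases $0\le q\le t-t'+T$.\qed
\end{proof}

The \emph{scales} are the numbers $d=n/2^s$ for $s=0,\dots,\lfloor\log n\rfloor$. There are at most $\log(2n)$ of them, and each of $1,\dots,n$ lies in $(d/2,d]$ for some scale $d$. Let $V_d$ be the set of vectors in $\{-1,0,1\}^n$ with at most $d$ nonzero entries, and let $\rho_d=d\log(2n/d)$. Then
\begin{equation}
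\label{eq:rho}
|V_d|\le(2en/d)^d\le2^{3\rho_d},\qquad \log(2n)\le\rho_d\le2n.
\end{equation}
The lower bound on $\rho_d$ follows from concavity in $d\in[1,n]$.

\subsection{The First Block}

\begin{theorem}
\label{thm:sep}
For every $\tau\ge0$ there is a random binarized block $f_0$ on $\B^n$ with
\[
O\Big(\Phi+\Phi\sqrt{\tau/\lambda}\,\log^{3/2}\Delta\Big)
\]
neurons and the following property. For every nonempty $X\subseteq\B^n$ with $|X|\le N$, with probability at least $1/2$, fewer than $2^{-\tau}|X|$ points of $X$ share their image under $f_0$ with another point of $X$.
\end{theorem}
\begin{proof}
Let $C_0$ be a large absolute constant. For each scale $d$, set
\[
r_d=\begin{cases}\lceil C_0\rho_d\rceil,&d\le\Delta,\\ \lceil C_0\lambda\rceil,&d>\Delta,\end{cases}
\qquad T_d=\sqrt d,\qquad R_d=10\sqrt{\frac{n(r_d+\tau)}{r_d}}.
\]
Draw $A_d$ uniformly from $\B^{r_d\times n}$. For each scale $d$ and each row $\bm a$ of $A_d$, the block $f_0$ contains the ruler with direction $\bm a$, step $T_d$ and range $R_d$. Since $r_d\ge C_0\log(2n)$, for large $C_0$ we have
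\begin{equation}
\label{eq:sum}
\sum_d e^{-r_d/200}\le\frac14.
\end{equation}

\emph{Every difference is seen by many rows.}
Let
\[
U_d=\{(\bm x-\bm y)/2:\ \bm x,\bm y\in X,\ d/2<\dist(\bm x,\bm y)\le d\}.
\]
Then $|U_d|\le\min\{|V_d|,N^2\}\le2^{3r_d/C_0}$. Each $\bm v\in U_d$ has $\|\bm v\|^2>d/2$. By (F2), a row $\bm a$ satisfies $2|\bm a\cdot\bm v|\ge T_d$ with probability at least $1/12$. By Chernoff's bound, more than $r_d/24$ rows do so, except with probability $e^{-r_d/96}$. For large $C_0$ we have $|U_d|e^{-r_d/96}\le e^{-r_d/200}$. By~\eqref{eq:sum}, with probability at least $3/4$ this holds for all $d$ and all $\bm v\in U_d$.

\emph{Most points are in range on most rows.}
Call $\bm x$ \emph{typical} if $\|A_d\bm x\|^2\le4n(r_d+\tau)$ for all $d$. By (F1) and~\eqref{eq:sum}, a given point is atypical with probability at most
\[
\sum_d2^{r_d/2}e^{-r_d-\tau}\le2^{-\tau}/4.
\]
By Markov's inequality, with probability at least $3/4$ fewer than $2^{-\tau}|X|$ points of $X$ are atypical. For a typical point, at most $4n(r_d+\tau)/R_d^2=r_d/25$ rows of $A_d$ satisfy $|\bm a\cdot\bm x|>R_d$.

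Suppose both events occur. Let $\bm x\in X$ be typical, let $\bm y\in X\setminus\{\bm x\}$, and choose $d$ with $d/2<\dist(\bm x,\bm y)\le d$. Since $r_d/24>r_d/25$, some row $\bm a$ of $A_d$ satisfies both $|\bm a\cdot\bm x|\le R_d$ and $|\bm a\cdot\bm x-\bm a\cdot\bm y|\ge T_d$. Lemma~\ref{lem:ruler}(a) gives $f_0(\bm x)\ne f_0(\bm y)$.

\emph{Counting neurons.}
The number of neurons is at most
\[
\sum_d\frac{5r_dR_d}{T_d}\le50\sum_d r_d\sqrt{n/d}+50\sum_d\sqrt{n\tau r_d/d}.
\]
Over the scales $d>\Delta$ both sums are geometric. By~\eqref{eq:par} they are $O(\Phi)$ and $O(\Phi\sqrt{\tau/\lambda})$, respectively. Each interval $(2^{-i-1}\Delta,2^{-i}\Delta]$ contains at most one scale, so the scales $d\le\Delta$ contribute
\[
O\Big(\sqrt{n\Delta}\sum_{i\ge0}2^{-i/2}(2L+i+1)\Big)=O(\Phi)
\]
to the first sum. There are at most $1+\log\Delta$ such scales, and each has
\[
\rho_d/d\le\log(2n)\le2L+\log\Delta\le3L\log\Delta.
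\]
They therefore contribute $O(\sqrt{n\tau L}\log^{3/2}\Delta)=O(\Phi\sqrt{\tau/\lambda}\log^{3/2}\Delta)$ to the second sum.\qed
\end{proof}

\subsection{The Remaining Blocks}

Once the points are apart, the labels can be stored at a constant number of weights each, without a further increase in the order of the width.

\begin{lemma}
\label{lem:table}
Let $Y\subseteq\B^m$ have at most $N$ points, and let $\omega\ge\max\{m,\log N\}$. Every labelling of $Y$ is computed by a ternary network of width $O(\omega)$ and length $O(N/\omega^2+\log^2N)$. It can be found in expected time polynomial in $N$ and $\omega$.
\end{lemma}

The proof combines standard hashing and table look-up, and is given in Appendix~\ref{app:table}.

\begin{proof}[of the upper bounds in Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:sep} with $\tau=\lambda/\log^3\Delta$ for part~(1), and with $\tau=\lambda$ for part~(2). Its conclusion can be checked in polynomial time, so we redraw $f_0$ until it holds. Let $X'$ be the set of points of $X$ whose image is not shared. In part~(1), $|X\setminus X'|<\varepsilon|X|$. In part~(2), $|X\setminus X'|<|X|/N\le1$, so $X'=X$.

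The labelling $\ell$ transfers to $Y=f_0(X')$. Append the network of Lemma~\ref{lem:table} to $f_0$ and apply Lemma~\ref{lem:double}. Since $\Phi\ge\log N$, this gives the widths in parts~(1) and~(2). For part~(3), use Lemma~\ref{lem:table} with a small constant multiple of $\omega$, which is allowed when $C$ is large. The length is $O(N/\omega^2)$ because $\log^2N\le N/\omega^2$.\qed
\end{proof}

\section{The Lower Bound}
\label{sec:lower}

The hard table consists of many random clusters of radius about $\Delta$. Identifying a point within its cluster takes $\Omega(\lambda)$ bits. We show that one neuron supplies only $O(\sqrt{\Delta/n})$ bits on an average cluster, whatever its weights are.

\subsection{The Information in One Neuron}

A \emph{$\delta$-noisy copy} of $\bm x$ is obtained by flipping each bit independently with probability $\delta$. Peres~\cite{peres} proved that, for uniform $\bm x$, such noise changes the output of a neuron with probability $O(\sqrt\delta)$. By concavity, this bounds the conditional entropy by $O(\sqrt\delta\log(1/\delta))$. To match Theorem~\ref{thm:sep} we have to remove the logarithm.

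\begin{lemma}
\label{lem:entropy}
There is an absolute constant $C_1\ge1$ with the following property. Let $\bm x$ be uniform in $\B^n$, and let $\bm y$ be a $\delta$-noisy copy of $\bm x$, where $0<\delta\le1/4$. Every neuron $\sigma$ with real weights satisfies $H(\sigma(\bm y)\mid\bm x)\le C_1\sqrt\delta$.
\end{lemma}
\begin{proof}
Write $\sigma(\bm y)=\tv{\bm w\cdot\bm y\ge b}$ with $|w_1|\ge\cdots\ge|w_n|$. Let $p(\bm x)\le1/2$ be the probability of the less likely value of $\sigma(\bm y)$ given $\bm x$. We claim that
\begin{equation}
\label{eq:tail}
\Pr(p(\bm x)>\theta)=O\big(\sqrt{\delta/\theta}\big)\qquad(0<\theta\le1/2).
\end{equation}
This is trivial for $\theta<4\delta$. Otherwise put $k=\lfloor\theta/(2\delta)\rfloor\ge\theta/(4\delta)$ and $s=(\sum_{j>k}w_j^2)^{1/2}$. The probability that some bit of index at most $k$ is flipped is at most $\theta/2$. If $s=0$, it follows that $p(\bm x)\le\theta/2$ for all $\bm x$. So assume $s>0$, which implies $k<n$, and put
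\[
\mu(\bm x)=\sum_{j\le k}w_jx_j+(1-2\delta)\sum_{j>k}w_jx_j,\qquad t=s\sqrt{8\delta/\theta}.
\]
Given $\bm x$, the sum $\sum_{j>k}w_jy_j$ has mean $(1-2\delta)\sum_{j>k}w_jx_j$ and variance at most $4\delta s^2$. By Chebyshev's inequality it deviates from its mean by more than $t$ with probability at most $\theta/2$. Hence $|\bm w\cdot\bm y-\mu(\bm x)|\le t$ with conditional probability at least $1-\theta$. Consequently, $p(\bm x)>\theta$ implies $|\mu(\bm x)-b|\le t$.

We bound the probability of the last event in two cases.
\begin{itemize}
\item If $|w_k|\ge s/\sqrt k$, condition on the bits of index greater than $k$. Then (F5) gives the bound $2t/s+1/\sqrt k$.
\item If $|w_k|<s/\sqrt k$, condition on the first $k$ bits. Since $1-2\delta\ge1/2$, (F4) gives the bound $4t/s+O(1/\sqrt k)$.
\end{itemize}
Both bounds are $O(\sqrt{\delta/\theta})$, which proves~\eqref{eq:tail}. Since $0\le h'(\theta)\le\log(1/\theta)$ on $(0,1/2]$,
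\[
\E\,h(p(\bm x))=\int_0^{1/2}h'(\theta)\Pr(p(\bm x)>\theta)\,d\theta
\le O(\sqrt\delta)\int_0^{1/2}\frac{\log(1/\theta)}{\sqrt\theta}\,d\theta.
\]
The last integral is finite, and the left-hand side is $H(\sigma(\bm y)\mid\bm x)$.\qed
\end{proof}

\subsection{A Hard Table}

\begin{theorem}
\label{thm:lower}
There are an absolute constant $c>0$ and a table $(X,\ell)$ with $|X|\le N$ such that the following holds. For every block $f$ with real weights and at most $c\Phi$ neurons, and for every function $g$, the map $g\circ f$ disagrees with $\ell$ on more than $|X|/4$ points.
\end{theorem}
\begin{proof}
Let $c=1/(3200C_1)$. By adding constant neurons, we may assume that $f$ has exactly $m=\lfloor c\Phi\rfloor$ neurons. Put
\[
d=\max\{40,\Delta/4\},\qquad\delta=d/n,\qquad K=\lfloor N^{9/10}\rfloor,\qquad M=\lfloor N^{1/20}\rfloor.
\]
By~\eqref{eq:par}, $\delta\le1/4$ and $d\le14\Delta$. The function $t\log(n/t)$ increases on $(0,n/4]$, so $d\log(n/d)\ge(\Delta/4)\log(4n/\Delta)\ge\lambda/4$. Thus
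\begin{equation}
\label{eq:atom}
\delta^{d/2}\le N^{-1/8}.
\end{equation}
Draw $K$ independent uniform \emph{centres} in $\B^n$. For each centre, draw a cluster of $M$ independent $\delta$-noisy copies, called \emph{samples}. There are $KM\le N^{19/20}$ samples.

\emph{Every narrow block merges most samples.}
Fix $f$, and let $\bm y$ be a sample with centre $\bm x$. Subadditivity of entropy, Lemma~\ref{lem:entropy} and~\eqref{eq:par} give
\[
H(f(\bm y)\mid\bm x)\le C_1c\,\Phi\sqrt{14\Delta/n}\le4C_1c\lambda=\lambda/800.
\]
Call $\bm z\in\B^m$ \emph{heavy for $\bm x$} if $\Pr(f(\bm y)=\bm z\mid\bm x)\ge N^{-1/40}$. At most $N^{1/40}$ values are heavy for a given centre. Call a sample \emph{light} if its image is not heavy for its centre. The entropy above is the mean of the nonnegative variable $-\log\Pr(f(\bm y)=\bm z\mid\bm x)$, evaluated at the observed image $\bm z$. This variable exceeds $\lambda/40$ on light samples. By Markov's inequality, a sample is light with probability at most $1/20$.

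The fractions of light samples in the $K$ clusters are independent and lie in $[0,1]$. By Hoeffding's inequality, more than $KM/10$ samples are light with probability at most $e^{-K/200}$. By (F6) there are at most $2^{n^2m}$ functions $f$, and
\begin{equation}
\label{eq:count}
n^2m\le n^{5/2}\lambda\le N^{5/6}\log N=o(K).
\end{equation}
Hence, with probability $1-o(1)$, every $f$ has at most $KM/10$ light samples.

\emph{Most samples are distinct.}
Call a sample \emph{repeated} if it equals another sample. By Chernoff's bound, a given sample $\bm y$ differs from its centre in at least $d/2$ bits, except with probability $e^{-d/8}\le e^{-5}$. In that case, each other sample of its cluster equals $\bm y$ with conditional probability at most $\delta^{d/2}$. A sample of another cluster is uniform and independent of $\bm y$, so it equals $\bm y$ with probability $2^{-n}\le1/N$. By~\eqref{eq:atom}, $\bm y$ is repeated with probability at most
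\[
e^{-5}+N^{1/20-1/8}+N^{-1/20}\le1/100.
\]
So with probability at least $9/10$, at most $KM/10$ samples are repeated.

\emph{Choosing the labels.}
Fix a draw with both properties, and let $X$ be the set of samples that are not repeated. For each $f$, let $X_f\subseteq X$ consist of those that are not light. Then $|X_f|\ge4KM/5$ and $|f(X_f)|\le KN^{1/40}$. By~\eqref{eq:count}, the number of pairs consisting of $f$ and a function $g:f(X_f)\to\B$ is at most
\[
2^{\,n^2m+KN^{1/40}}=2^{o(KM)}.
\]
Choose the labels of $X$ uniformly and independently. By Hoeffding's inequality, a given pair errs on at most a third of $X_f$ with probability at most $e^{-|X_f|/18}\le e^{-KM/25}$. A union bound gives a labelling for which no pair does so. For this labelling, every $g\circ f$ makes more than $4KM/15>|X|/4$ errors.\qed
\end{proof}

\begin{proof}[of the lower bounds in Theorem~\ref{thm:main}]
For parts~(1) and~(2), apply Theorem~\ref{thm:lower} with $f$ the first block and $g$ the rest of the network.

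For part~(3), binarized neurons with $k$ inputs define at most $2^k(k+2)\le2^{3k}$ functions. So blocks of at most $\omega$ such neurons define at most $2^{4k\omega}$ functions. BNNs of width at most $\omega$ and length at most $D$ therefore define at most $2^{4n\omega+5D\omega^2}$ functions. On a fixed set of $N$ points, each function meets at most $2^{h(1/4)N}\le2^{0.82N}$ labellings with error $1/4$. Meeting all labellings requires $4n\omega+5D\omega^2\ge0.18N$. Since $n\omega\le N^{5/6}$, we get $D=\Omega(N/\omega^2)$.\qed
\end{proof}

\section{BNN Synthesis at Nearly Linear Width}
\label{sec:synth}

Properties such as individual fairness concern all $2^n$ inputs, and expanding them into a table would give a network of exponential length. We avoid this by inverting the first block inside the network. In this section $n\ge2$ is arbitrary.

\subsection{Recovering the Input}

\begin{theorem}
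\label{thm:id}
The identity on $\B^n$ is computed by a BNN of width $O(n\log^{3/2}n)$ and length $3\lfloor\log n\rfloor+4$. A randomized polynomial-time algorithm outputs such a BNN with probability at least $1-1/n$.
\end{theorem}

The network keeps an estimate $\bm z$ of its input $\bm x$. At each scale it applies the rulers to $\bm z$, compares the readings with the stored readings of $\bm x$, and corrects $\bm z$. For constants $\beta$ and $C_2$ and each scale $d$, we now set
\[
r_d=\lceil C_2\rho_d\rceil,\qquad T_d=\frac{\sqrt d}8,\qquad R_d=\sqrt{\frac{8n(r_d+n)}{\beta r_d}},
\]
and draw $A_d$ uniformly from $\B^{r_d\times n}$. When the scale is fixed, we drop the subscript from $r,T,R,A$ and write $\bm a_1,\dots,\bm a_r$ for the rows of $A$.

\begin{lemma}
\label{lem:matrix}
There are absolute constants $\beta\in(0,1)$ and $C_2$ such that, with probability at least $1-1/n$, the following hold at every scale $d$.
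\begin{enumerate}[(i)]
\item For all $\bm u,\bm v\in V_d$, we have $\|A\bm u\|^2\le\frac{17}{16}rd$ and $|A\bm u\cdot A\bm v-r\,\bm u\cdot\bm v|\le rd/16$.
\item For all $\bm v\in V_d$ and all sets $J$ of at most $\beta r$ rows, $\sum_{j\in J}(\bm a_j\cdot\bm v)^2\le rd/256$.
\item For all $\bm x\in\B^n$, at most $\beta r/2$ rows satisfy $|\bm a_j\cdot\bm x|>R$.
\end{enumerate}
\end{lemma}

The proof is given in Appendix~\ref{app:matrix}. These properties make one correction halve the bound on the error.

\begin{lemma}
\label{lem:halve}
Assume (i)--(iii) at scale $d$, and let $\bm x,\bm z\in\B^n$ satisfy $\dist(\bm x,\bm z)\le d$. With $G$ defined by the step $T$ and the range $R$, put
\[
q_j=G(\bm a_j\cdot\bm x)-G(\bm a_j\cdot\bm z),\qquad \bm g=\bm z+\frac1rA^\T\bm q,\qquad z_i'=\tv{g_i\ge0}.
\]
Then $\dist(\bm x,\bm z')\le d/2$.
\end{lemma}
\begin{proof}
Let $\bm v=(\bm x-\bm z)/2\in V_d$ and $\bm\xi=\bm q-2A\bm v$. Let $J$ be the set of rows with $|\bm a_j\cdot\bm x|>R$ or $|\bm a_j\cdot\bm z|>R$. By (iii), $|J|\le\beta r$. Lemma~\ref{lem:ruler}(b) gives $|\xi_j|\le T$ outside $J$, and $|\xi_j|\le T+2|\bm a_j\cdot\bm v|$ on $J$. By (ii),
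\[
\|\bm\xi\|\le T\sqrt r+2\sqrt{rd/256}=\sqrt{rd}/4.
\]

Suppose that $\bm z'$ differs from $\bm x$ in more than $d/2$ positions. Choose $\lfloor d/2\rfloor+1$ of them; this number is at most $d$ because $d\ge1$. Let $\bm u\in V_d$ agree with $\bm x$ in these positions and vanish elsewhere. In each chosen position $x_ig_i\le0$, so $u_i(x_i-g_i)\ge1$. On the other hand, $\bm x-\bm g=2\bm v-A^\T(2A\bm v+\bm\xi)/r$. By (i) and the Cauchy--Schwarz inequality,
\[
\frac d2<\bm u\cdot(\bm x-\bm g)
=2\Big(\bm u\cdot\bm v-\frac{A\bm u\cdot A\bm v}r\Big)-\frac{A\bm u\cdot\bm\xi}r
\le\frac d8+\sqrt{\frac{17}{16}}\cdot\frac d4<\frac d2.
\]
This is a contradiction.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:id}]
Assume the conclusion of Lemma~\ref{lem:matrix}. For each scale $d$ and each row of $A_d$, the first block contains the ruler with step $T_d$ and range $R_d$. By~\eqref{eq:rho}, $r_d=O(n)$, so the number $m$ of these neurons satisfies
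\[
m\le\sum_d\frac{5r_dR_d}{T_d}=O\Big(n\sum_d\sqrt{\rho_d/d}\Big)
=O\Big(n\sum_{s=0}^{\lfloor\log n\rfloor}\sqrt{s+1}\Big)=O(n\log^{3/2}n).
\]
Their outputs are carried through the network. The first block also contains $n$ constant neurons, which give the initial estimate $\bm z=(1,\dots,1)$.

We process the scales in decreasing order, with three ternary blocks for each. Write $\sigma_{j,b}$ for the neuron of row $j$ and mark $b$ at the current scale.
\begin{enumerate}[(1)]
\item The first block carries $\bm z$ and computes all values $\sigma_{j,b}(\bm z)$. Each sum
\[
S_i=\sum_{j,b}A_{ji}\big(\sigma_{j,b}(\bm x)-\sigma_{j,b}(\bm z)\big)
\]
is now a linear form with ternary coefficients in the available bits, and $g_i=z_i+TS_i/(2r)$.
\item The second block carries $\bm z$ and computes $p_i=\tv{S_i\ge-2r/T}$ and $p_i'=\tv{S_i\ge2r/T}$.
\item The third block replaces $z_i$ by the majority of $p_i$, $p_i'$ and $z_i$. Since $p_i'\le p_i$, this is $p_i$ if $z_i=1$ and $p_i'$ if $z_i=-1$. In both cases it equals $\tv{g_i\ge0}$.
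\end{enumerate}
Initially $\dist(\bm x,\bm z)\le n$. By Lemma~\ref{lem:halve} and induction, the distance is at most $d/2$ after scale $d$. The last scale is less than $2$, so finally $\bm z=\bm x$. The last block outputs only $\bm z$. The network has a binarized first block, width at most $2m+3n$ and length $1+3(\lfloor\log n\rfloor+1)$. Lemma~\ref{lem:double} turns it into a BNN.\qed
\end{proof}

\begin{corollary}
\label{cor:sim}
Every ternary network on $\B^n$ of width $\omega$ and length $D$ is equivalent to a BNN of width $2\omega+O(n\log^{3/2}n)$ and length $D+O(\log n)$. Every map $\B^n\to\B^k$ is computed by a BNN of width $O(k+n\log^{3/2}n)$.
\end{corollary}
\begin{proof}
Append the ternary network to the identity network and apply Lemma~\ref{lem:double}. For the second claim, a ternary network of width $n+k+1$ can carry its input, compare it with each point of $\B^n$ in turn, and accumulate the $k$ output bits by disjunctions.\qed
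\end{proof}

\subsection{Local Robustness and Individual Fairness}

We return to the two properties studied in~\cite{tao}. Given a table $(X,\ell)$, an integer radius $t\ge0$ and a set $S$ of sensitive positions, consider the following specification.
\begin{itemize}
\item \emph{Accuracy and local robustness:} $\net(\bm y)=\ell(\bm x)$ whenever $\bm x\in X$ and $\dist(\bm x,\bm y)\le t$.
\item \emph{Individual fairness:} $\net(\bm y)=\net(\bm y')$ whenever $\bm y,\bm y'\in\B^n$ agree outside $S$.
\end{itemize}

\begin{corollary}
\label{cor:synth}
One can decide in polynomial time whether some Boolean function satisfies this specification. If one does, then so does a BNN of width $O(n\log^{3/2}n)$ and length $O(\log n+|X|/n)$. A randomized polynomial-time algorithm outputs such a BNN with probability at least $1-1/n$.
\end{corollary}
\begin{proof}
Suppose two examples with different labels differ in at most $2t$ positions outside $S$. By flipping at most $t$ bits in each, we can make them agree outside $S$. The specification is then unsatisfiable.

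Otherwise, accept $\bm y$ exactly when it differs from some positive example in at most $t$ positions outside $S$. This function is fair, and the triangle inequality shows that it is accurate and robust. The test for one example is a single ternary neuron. A ternary network can carry $\bm y$, perform $n$ tests per block and accumulate their disjunction. It has width $2n+1$ and length $O(1+|X|/n)$. Now apply Corollary~\ref{cor:sim}.\qed
\end{proof}

The randomness is confined to the identity network, which depends only on $n$. A correct copy of it serves all specifications.

Linear width cannot be avoided in either corollary, because ignoring inputs is itself expensive for a BNN. The next proof is the polynomial argument of Alon et al.~\cite{abco}, applied to fairness.

\begin{proposition}
\label{prop:fair}
A non-constant BNN whose output is independent of $k\ge1$ input bits has at least $k$ neurons in its first block. In particular, $\bm x\mapsto x_1$ requires width at least $n-1$.
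\end{proposition}
\begin{proof}
Write inputs as $(\bm z,\bm s)$, where $\bm s\in\B^k$ is ignored. There are $\bm z,\bm z'$ at distance $1$ with different outputs. For every $\bm s$, some neuron of the first block distinguishes $(\bm z,\bm s)$ from $(\bm z',\bm s)$. Let $\bm v\in\B^k$ be the weights of a neuron on $\bm s$. This neuron distinguishes the two inputs exactly when $\bm v\cdot\bm s$ lies in a fixed half-open interval of length $2$. As $\bm v\cdot\bm s\equiv k\pmod2$, this is a single equation $\bm v\cdot\bm s=t$. The solution sets of these equations cover $\B^k$.

On each solution set, exactly $(k-t)/2$ of the products $v_is_i$ are negative, so $\chi(\bm s)=\prod_is_i$ is constant. Fix $\eta\in\B$, and let $P$ be the product of the factors $\bm v\cdot\bm s-t$ over the neurons whose solution sets are nonempty and have $\chi=\eta$. On $\B^k$, $P$ vanishes exactly where $\chi=\eta$. Hence $P\ne0$ and $\chi P=-\eta P$. Multiplication by $\chi$ replaces each monomial of the multilinear expansion of $P$ by the complementary monomial. So $P$ has degree at least $k/2$. Each of the two values of $\eta$ thus accounts for at least $k/2$ neurons.\qed
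\end{proof}

\section{Conclusion}
\label{sec:con}

We have shown that width $\Theta(\sqrt{n\log N\log(2n/\log N)})$ is necessary and sufficient to fit $N$ binary inputs with small error, regardless of the precision of the weights. We have also shown that BNNs are exactly universal at width $O(n\log^{3/2}n)$, and that robust and fair BNNs of this width can be built directly from their specifications.

One gap remains. For exact fitting, our bounds differ by the factor $\log^{3/2}\Delta\le(\log\log N)^{3/2}$. In particular, we have not decided whether BNNs of width $O(n)$ are exactly universal. The results are asymptotic, and the constants in the constructions are large and have not been optimized.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:table}}
\label{app:table}

\begin{proof}
We use a cascade of hash tables, as in retrieval data structures~\cite{muller}. Two subroutines are needed. Both carry their inputs and all other values that are still in use.

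\emph{Parities.}
Suppose $t$ out of $k\le m$ chosen bits equal $+1$. One ternary block computes $u_j=\tv{t\ge j}$ for $j=1,\dots,k$. Since $\sum_j(-1)^{j-1}(u_j+1)/2=t\bmod2$, one further ternary neuron computes the parity. So a parity costs two blocks and at most $m$ additional neurons per block.

\emph{Look-up.}
Let $F:\B^k\to\B$ be arbitrary, with $k\ge2$. Put $a=\min\{\lfloor\log\omega\rfloor,\lfloor k/2\rfloor\}$. Split the argument into a row of $a$ bits, a column of $a$ bits and a page of $k-2a$ bits. Start with an accumulator equal to $-1$, and use four blocks for each page $p$.
\begin{enumerate}[(1)]
\item For each row $i$, test whether the argument has page $p$ and row $i$.
\item For each column $j$, take the disjunction of these tests over all $i$ with $F(p,i,j)=1$.
\item For each column $j$, take the conjunction of this result with the literals stating that the argument has column $j$.
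\item Replace the accumulator by its disjunction with all results of step (3).
\end{enumerate}
At the end the accumulator holds the value of $F$. There are at most $2+2^{k+2}/\omega^2$ pages. So a look-up costs $O(1+2^k/\omega^2)$ blocks and $O(\omega)$ additional neurons per block.

\emph{The cascade.}
Identify $\B$ with the two-element field, and let $Y_0=Y$. While $Y_i\ne\emptyset$, put $k_i=\lceil\log|Y_i|\rceil+2$ and draw a uniformly random linear map $\pi_i:\B^m\to\B^{k_i}$. Let $Y_{i+1}$ be the set of points of $Y_i$ that share their image under $\pi_i$ with another point of $Y_i$. Two distinct points collide with probability $2^{-k_i}$, so $\E|Y_{i+1}|\le|Y_i|/4$. Redraw $\pi_i$ until $|Y_{i+1}|\le|Y_i|/2$, which takes at most two trials on average. There are then at most $1+\log N$ rounds, and $\sum_i2^{k_i}\le16N$.

Let $Q_i:\B^{k_i}\to\B$ accept exactly the images of the points of $Y_i\setminus Y_{i+1}$. Let $P_i$ accept exactly the images of those among them that have label $+1$. Every $\bm y\in Y$ lies in $Y_i\setminus Y_{i+1}$ for exactly one $i$. For $j<i$ it lies in $Y_{j+1}$, so $Q_j(\pi_j(\bm y))=-1$. Thus $i$ is the first index with $Q_i(\pi_i(\bm y))=1$, and the label of $\bm y$ is $P_i(\pi_i(\bm y))$.

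The network carries $\bm y$, a bit recording whether such an index has been found, and a bit for the answer. In round $i$ it computes the $k_i$ parities of $\pi_i(\bm y)$ one after another, looks up $Q_i$ and $P_i$, and updates the two bits in $O(1)$ blocks. Its width is $O(m+\log N+\omega)=O(\omega)$, and its length is
\[
\sum_iO(k_i+2^{k_i}/\omega^2)=O(\log^2N+N/\omega^2).
\]
All steps of the construction take expected polynomial time.\qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:matrix}}
\label{app:matrix}

\begin{proof}
Fix a scale $d$. For (i), apply (F3) to all nonzero vectors $\bm u\pm\bm v$ with $\bm u,\bm v\in V_d$. All these estimates hold except with probability $4|V_d|^2e^{-c_0r}$. Taking $\bm v=\bm0$ gives the first inequality in (i). The identity $4A\bm u\cdot A\bm v=\|A(\bm u+\bm v)\|^2-\|A(\bm u-\bm v)\|^2$ gives
\[
|A\bm u\cdot A\bm v-r\,\bm u\cdot\bm v|\le\frac r{64}\big(\|\bm u+\bm v\|^2+\|\bm u-\bm v\|^2\big)\le\frac{rd}{16}.
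\]

For (ii), apply (F1) to the rows in $J$, with $s=d$ and $t=r/1024$. A given pair $(\bm v,J)$ fails with probability at most $2^{\beta r/2}e^{-r/1024}$. There are at most $(e/\beta)^{\beta r}$ sets $J$. Choose $\beta$ so small that $(\sqrt2\,e/\beta)^\beta\le e^{1/2048}$. Then (ii) fails with probability at most $|V_d|e^{-r/2048}$.

For (iii), apply (F1) with $s=n$ and $t=r+n$. Except with probability $2^n2^{r/2}e^{-r-n}\le e^{-r/2}$, every $\bm x\in\B^n$ satisfies $\|A\bm x\|^2\le4n(r+n)$. In that case at most $4n(r+n)/R^2=\beta r/2$ rows have $|\bm a_j\cdot\bm x|>R$.

By~\eqref{eq:rho}, the total failure probability at scale $d$ is at most
\[
4\cdot2^{6\rho_d}e^{-c_0r}+2^{3\rho_d}e^{-r/2048}+e^{-r/2}.
\]
Since $r\ge C_2\rho_d$, for large $C_2$ this is at most $2^{-2\rho_d}\le(2n)^{-2}$. There are at most $\log(2n)$ scales, so the overall failure probability is at most $1/n$.\qed
\end{proof}

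\end{document}
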